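# Deleting cuts from the proximal point method for quasi-equilibrium problems in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal point method of Mohammadi and Eskandani produces one half-space, or cut, per iteration and keeps all of them. We study how many of the first $k$ cuts can be deleted without losing weak convergence under their hypotheses. Deletions are made by a deterministic rule that sees only the iterates and may postpone the use of a stored cut. In every uniformly convex and uniformly smooth space satisfying their condition on the duality mapping, $k\exp(-(\log k)^\gamma)$ cuts can be deleted for some $\gamma<1$. No $\gamma<1$ works for all these spaces, even for monotone bilinear problems on compact sets. In Hilbert space any fixed proportion less than one can be deleted, but in some spaces of this class arbitrarily close to $\ell_2$ no positive proportion can.

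## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, let $K:C\to2^C$ have nonempty closed convex values, and let $f:E\times E\to\mathbb R$. The quasi-equilibrium problem asks for a point $x^*\in K(x^*)$ with
$$f(x^*,y)\ge0\qquad\forall y\in K(x^*).\tag{1.1}$$

Mohammadi and Eskandani [10] approximate such a point by a proximal method whose $k$-th iteration ends with a projection onto the intersection of $C$ and $k+1$ cuts. The cuts are what makes the whole sequence converge weakly. Cuts are accumulated in the same way for nonmonotone variational inequalities [17, 3] and quasi-equilibrium problems [16].

In optimization, the dropping of old cuts goes back to Topkis [15] and Eaves and Zangwill [6]; see [2] for memory bounds in finite dimension. These works do not address weak convergence of the whole sequence in infinite dimension. We know of no published bound on the number of cuts that can be dropped from the method of [10].

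Let $\mathcal E$ be the class of uniformly convex and uniformly smooth spaces satisfying condition (3.16) of [10], recalled below as (J). Call a sequence $d_k$ *safe* for $E$ if some deterministic rule, which sees only the iterates, deletes at least $d_k$ cuts by each large step $k$ and preserves the weak convergence theorem of [10]. A rule may postpone the use of a cut, but it may not create new cuts. We prove the following for $2\le q<\infty$ and $0<\gamma<1$.

* If $E\in\mathcal E$ and $E^*$ has an equivalent $q$-uniformly convex norm, then $k\exp(-(\log k)^\gamma)$ is safe for $\gamma>1-\frac1{q+1}$. Every $E\in\mathcal E$ has such a $q$.
* If $\gamma<1-\frac2{q+1}$, then this sequence is unsafe for some space with the same properties. For $q=2$ the space can be arbitrarily close to $\ell_2$.
* In an infinite-dimensional Hilbert space, $d_k$ is safe if and only if $\limsup d_k/k<1$.

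So in the generality of [10], the number of stored cuts can be reduced by $k^{1-o(1)}$, but not by a constant factor.

Section 2 collects the hypotheses and some geometric facts. Section 3 gives the deletion rules, and Section 4 proves the lower bounds.

## 2. Preliminaries

Throughout, $E$ is uniformly convex and uniformly smooth. Its normalized duality mapping $J$ is then uniformly continuous on bounded sets. Put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. Then $(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2$, and
$$\phi(p,y)=\phi(p,z)+\phi(z,y)+2\langle p-z,Jz-Jy\rangle.\tag{2.1}$$

**Proposition 1** ([8]). *If $\phi(u_k,v_k)\to0$ and one of the two sequences is bounded, then $\|u_k-v_k\|\to0$. If $D$ is nonempty, closed and convex, then $\phi(\cdot,x)$ has a unique minimizer $P_Dx$ on $D$, and $\langle p-P_Dx,JP_Dx-Jx\rangle\ge0$ for $p\in D$.*

A norm is *$q$-uniformly convex* if, for some $c>0$ and all $x,y$,
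$$\Big\|\frac{x+y}2\Big\|^q+c\|x-y\|^q\le\frac{\|x\|^q+\|y\|^q}2.$$

**Proposition 2** ([12], [4]). *A uniformly convex space has an equivalent $q$-uniformly convex norm for some $q\in[2,\infty)$. An $\ell_2$-sum of spaces with a common modulus of uniform convexity is uniformly convex.*

**Proposition 3** (see [1, 13]). *Let $\|\cdot\|_0\le\|\cdot\|_1$ be norms on $\mathbb C^n$, the second Hilbertian. Let $2\le q<\infty$ and $1/q+1/q'=1$. There is a norm with $\|x\|_0\le\|x\|\le\|x\|_0^{1-2/q}\|x\|_1^{2/q}$ and*
$$(\|x+y\|^q+\|x-y\|^q)^{1/q}\le2^{1/q}(\|x\|^{q'}+\|y\|^{q'})^{1/q'}.\tag{2.2}$$

For $q=2$ take $\|\cdot\|_1$. Otherwise take the complex interpolation norm with parameter $2/q$, and interpolate the map $(x,y)\mapsto(x+y,x-y)$ between $\ell_1^2\to\ell_\infty^2$ and $\ell_2^2\to\ell_2^2$. Inequality (2.2) implies $q$-uniform convexity. It passes to duals by taking adjoints, and to $\ell_2$-sums by Minkowski's inequality.

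Fix $\beta>0$ and any sequence $\{\lambda_k\}\subset(0,\beta]$. A problem $(C,K,f)$ is *admissible* if it satisfies the hypotheses of [10]:

* **B1–B3:** $f(x,x)=0$, $f$ is continuous, and each $f(x,\cdot)$ is convex.
* **B4:** $f(x,y)+f(y,x)\le\frac\theta2(\phi(x,y)+\phi(y,x))$, where $0\le\theta<\lambda_k$ for all $k$.
* **B5:** If $u_k\rightharpoonup u$ and $v_k\to v$ in $C$, and $\limsup f(u_k,v_k)\ge0$, then $f(u,v)\ge0$.
* **B6:** If $u_k\rightharpoonup u$ in $C$, then each point of $K(u)$ is a norm limit of points $v_k\in K(u_k)$. If also $d(u_k,K(u_k))\to0$, then $u\in K(u)$.
* **B7:** $\phi(p,P_{K(x)}x)\le\phi(p,x)$ whenever $x\in C$ and $p\in K(p)$.
* **B8:** Some $x^*\in\bigcap_{z\in C}K(z)$ satisfies $f(y,x^*)\le0$ for all $y\in\bigcup_{z\in C}K(z)$.

The condition defining $\mathcal E$ is
$$u_k\rightharpoonup u,\quad v_k\rightharpoonup v,\quad u\ne v\quad\Longrightarrow\quad\liminf|\langle u-v,Ju_k-Jv_k\rangle|>0.\tag{J}$$
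It holds in every $\ell_2$-sum of smooth, strictly convex, finite-dimensional spaces. Indeed, there $J$ acts coordinatewise, so it is weakly sequentially continuous and strictly monotone.

Intervals of indices are always intervals of integers.

## 3. Deletion of cuts and weak convergence

**Algorithm 1.**

1. *Initialization:* Choose $x_0\in C$ and put $I_{-1}=\emptyset$.
2. *Iterative step:* Put $y_k=P_{K(x_k)}x_k$, and let $z_k\in K(x_k)$ satisfy
$$f(z_k,y)+\lambda_k\langle y-z_k,Jz_k-Jy_k\rangle\ge0\qquad\forall y\in K(x_k).\tag{3.1}$$
Form the cut $H_k=\{y:\langle y-z_k,Jz_k-Jy_k\rangle\ge0\}$. Choose $A_k\subset I_k\subset I_{k-1}\cup\{k\}$, and put
$$C_k=C\cap\bigcap_{i\in A_k}H_i,\qquad x_{k+1}=P_{C_k}z_k.$$

The point $z_k$ exists and is unique [10, Proposition 4]. The cuts indexed by $I_k$ are *stored*, and those indexed by $A_k$ are *used*. Apart from its stopping test, the method of [10] is the case $A_k=I_k=[0,k]$.

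**Definition 1.** A *rule* specifies $A_k$ and $I_k$ as functions of $(x_i,y_i,z_i)_{i\le k}$. It is *convergent* if $\{x_k\}$ converges weakly to a solution of (1.1) for every admissible problem and every $x_0\in C$. A sequence $\{d_k\}$ is *safe* for $E$ if there are a convergent rule and an index $k_0$ such that, whatever the input,
$$k+1-|I_k|\ge d_k\qquad(k\ge k_0).$$

The first lemma adapts the analysis of [10].

**Lemma 1.** *Consider a run on an admissible problem.*

*i) The three sequences are bounded, $\sum\phi(z_k,y_k)<\infty$, and $\|x_{k+1}-x_k\|\to0$. Every weak cluster point of $\{x_k\}$ solves (1.1).*

*ii) Suppose that $A_0\subset A_1\subset\cdots$, and let $p$ be a weak cluster point. Then $p$ lies in every cut that is ever used, and for all $k$,*
$$\phi(p,x_{k+1})\le\phi(p,x_k)-2\langle p-z_k,Jz_k-Jy_k\rangle.\tag{3.2}$$

*iii) If (J) holds and $\phi(p,x_k)$ converges for every weak cluster point $p$, then $\{x_k\}$ converges weakly.*

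*Proof.* i) By (3.1), the point $x^*$ of B8 lies in every cut. Hence (2.1) and Proposition 1 give
$$\phi(x^*,x_{k+1})+\phi(x_{k+1},z_k)+\phi(z_k,y_k)+\phi(y_k,x_k)\le\phi(x^*,x_k).$$
This yields boundedness and summability, and shows that $x_k-y_k$, $y_k-z_k$ and $z_k-x_{k+1}$ tend to zero.

If $x_{k_n}\rightharpoonup p$, then $p\in K(p)$ by B6. Given $y\in K(p)$, take $v_n\in K(x_{k_n})$ with $v_n\to y$. Then $\liminf f(z_{k_n},v_n)\ge0$ by (3.1), and $f(p,y)\ge0$ by B5.

ii) The sets $C_k$ decrease and are weakly closed, so they all contain $p$. Thus $\phi(p,x_{k+1})\le\phi(p,z_k)$. Now apply (2.1) and B7.

iii) For weak cluster points $p,p'$, the sequence $\langle p-p',Jx_k\rangle$ converges. So (J) forces $p=p'$. ∎

The next proof rests on James's observation [7] that a ball in a uniformly convex space cannot contain arbitrarily tall, uniformly separated dyadic trees.

**Theorem 1.** *Let $E\in\mathcal E$.*

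*i) If $E^*$ has an equivalent $q$-uniformly convex norm and $\frac q{q+1}<\gamma<1$, then $k\exp(-(\log k)^\gamma)$ is safe for $E$.*

*ii) There is a sequence $d_k=k^{1-o(1)}$, independent of $E$, which is safe for $E$.*

*Proof.* In ii), take $q$ from Proposition 2 applied to $E^*$. Let $L_1\le L_2\le\cdots$ be positive integers with $\sum L_r^{-1/q}<\infty$. Put $N_1=1$ and $N_{r+1}=(1+4^{L_r})N_r$. Divide the window $W_r=[N_r,N_{r+1})$ into $2^{L_r}$ consecutive segments of length $2^{L_r}N_r$.

*The rule.* The cut $H_0$ is always used. The cuts of $W_r$ are stored unused until the last step of $W_r$, when the rule makes two choices.

First, put
$$\rho_r(x,x')=\sum_{i=0}^r2^{-i}|\phi(x_i,x)-\phi(x_i,x')|,$$
and choose a segment $U=U_r$ minimizing
$$\max_{k\in U}\ \min_{l\in W_r\setminus U}\rho_r(x_k,x_l).$$
Call the minimum $\eta_r$.

Second, put $\tau_i=\min U_r+iN_r$ for $0\le i<2^{L_r}$, and $\xi_k=(Jx_k,\|x_k\|^2)\in E^*\oplus_2\mathbb R$. For a dyadic interval $Q\subset[0,2^{L_r})$, let $\xi_Q$ be the mean of $\xi_{\tau_i}$ over $i\in Q$. Choose $Q$ with $|Q|\ge2$ minimizing $\|\xi_{Q^+}-\xi_{Q^-}\|$, where $Q^-$ and $Q^+$ are its left and right halves. Call this minimum $\Delta_r$.

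With $i=\max Q^-$, delete the $N_r$ cuts indexed by $[\tau_i,\tau_{i+1})$. All other cuts of $W_r$ are used from then on.

*Two estimates.* The numbers $\phi(x_i,x_k)$ are bounded, so $\{x_k\}$ is totally bounded for the pseudometric $\sup_r\rho_r$. Given $\varepsilon>0$, cover it by $m$ sets of diameter at most $\varepsilon$. For each set visited during $W_r$, mark one visiting index. If $2^{L_r}>m$, some segment has no marked index, and so $\eta_r\le\varepsilon$. Thus $\eta_r\to0$.

Let $|\cdot|$ be the $q$-uniformly convex norm on $E^*$, and put $\Phi(v,t)=|v|^q+|t|^q$. For some $c>0$ independent of $r$, every dyadic interval $Q$ with $|Q|\ge2$ has a half $Q'$ with $\Phi(\xi_{Q'})\ge\Phi(\xi_Q)+c\Delta_r^q$. Descending through $L_r$ levels gives $cL_r\Delta_r^q\le\sup_k\Phi(\xi_k)$. Hence $\sum\Delta_r<\infty$.

*Convergence.* Let $p$ be a weak cluster point and put $a_k=\phi(p,x_k)$. By Lemma 1, $a_{k+1}\le a_k$ unless $H_k$ is deleted. Also, $a_k$ is a fixed continuous affine function of $\xi_k$, with Lipschitz constant $c_p$, say. For the interval $Q$ chosen in $W_r$, it follows that
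$$a_{\max U_r}\le\operatorname*{mean}_{i\in Q^+}a_{\tau_i}\le\operatorname*{mean}_{i\in Q^-}a_{\tau_i}+c_p\Delta_r\le a_{\min U_r}+c_p\Delta_r.$$
Along the indices outside $\bigcup U_r$, the nonnegative sequence $a_k$ is therefore nonincreasing up to summable errors. So it converges along these indices.

For $k\in U_r$, choose $l(k)\in W_r\setminus U_r$ with $\rho_r(x_k,x_{l(k)})\le\eta_r$. The functions $\phi(\cdot,x_k)-\phi(\cdot,x_{l(k)})$ are affine and uniformly Lipschitz, and they tend to zero at each $x_i$. Hence they tend to zero on the closed convex hull of the iterates, which contains $p$. So the whole sequence $a_k$ converges, and the rule is convergent by Lemma 1.

*Counting.* If $N_{r+1}\le k<N_{r+2}$, then
$$k+1-|I_k|\ge N_r\ge25^{-L_{r+1}}k,\qquad\log k\ge L_1+\dots+L_r.$$
For i), take $L_r=\lceil r^\mu\rceil$ with $q<\mu<\gamma/(1-\gamma)$. Then $L_{r+1}=O((\log k)^{\mu/(\mu+1)})=o((\log k)^\gamma)$.

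For ii), take $L_r=\lceil2^{\sqrt r}\rceil$. Then $\sum L_r^{-1/q}<\infty$ for every $q$, and $L_{r+1}=o(\log k)$. ∎

In Hilbert space, one cut from each group of fixed size can represent the group. This is the sampling idea of Maurey's empirical method. We make it deterministic by a game-theoretic form of Doob's upcrossing argument (compare [14]).

**Lemma 2.** *Suppose that in each round $j\ge1$ we must choose one vector $w_j$ from a finite family with sum zero in a Hilbert space. There is a deterministic strategy for which $\sum w_j$ converges weakly whenever $\sum\|w_j\|^2<\infty$.*

*Proof.* Put $e_j=w_1+\dots+w_j$. Enumerate the triples $(i,\alpha,\alpha')$, where $i\ge1$ and $\alpha<\alpha'$ are rational, by $t=1,2,\dots$ in such a way that $i\le t$.

Put $h_j^t=0$ for $j\le t$. For $j>t$, put $h_j^t=1$ if $\langle e_i,e_{j-1}\rangle\le\alpha$, put $h_j^t=0$ if $\langle e_i,e_{j-1}\rangle\ge\alpha'$, and put $h_j^t=h_{j-1}^t$ otherwise. Also put $h_j^0=1$, and let $e_j^t=\sum_{l\le j}h_l^tw_l$.

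Since the family has sum zero, we can choose $w_j$ with
$$\Big\langle\sum_{t\ge0}2^{-t}h_j^te_{j-1}^t,\ w_j\Big\rangle\le0.$$
Then $\sum_t2^{-t}\|e_j^t\|^2\le2\sum_l\|w_l\|^2$. So each sequence $\{e_j^t\}_j$ is bounded, including $e_j^0=e_j$.

Each completed run of ones in $h^t$ adds at least $\alpha'-\alpha$ to $\langle e_i,e_j^t\rangle$. Thus $\{\langle e_i,e_j\rangle\}_j$ crosses each rational interval only finitely often, and it converges for every $i$. Together with boundedness, this gives weak convergence of $e_j$. ∎

**Theorem 2.** *In a Hilbert space, every sequence with $\limsup d_k/k<1$ is safe.*

*Proof.* Choose $n$ with $\limsup d_k/k<1-1/n$. Put
$$v_k=(z_k-y_k,\,-\langle z_k,z_k-y_k\rangle)\in E\oplus_2\mathbb R.$$
Then $H_k=\{p:\langle(p,1),v_k\rangle\ge0\}$, and $\sum\|v_k\|^2<\infty$ by Lemma 1.

Store the cuts of the group $G_j=[(j-1)n,jn)$ unused until its last step. Then apply Lemma 2 to the vectors $nv_i-\sum_{k\in G_j}v_k$, $i\in G_j$. Use the chosen cut from then on, and delete the others. Thus $|I_k|\le(k+1)/n+n$, as required.

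A weak cluster point $p$ lies in every chosen cut. Summing (3.2) over $G_j$ therefore gives
$$\phi(p,x_{jn})\le\phi(p,x_{(j-1)n})+2\langle(p,1),w_j\rangle.$$
The series of the last terms converges, so $\phi(p,x_{jn})$ converges. Since $\|x_{k+1}-x_k\|\to0$, so does $\phi(p,x_k)$. Now apply Lemma 1. ∎

## 4. Lower bounds

We build a trajectory in response to the rule and define the problem afterwards, as in the resisting oracle method [11]. The trajectory makes a half-turn in a plane. The plane is then tilted slightly, so that the surviving cuts do not obstruct it, and the next half-turn begins.

The first lemma turns a trajectory into a problem.

**Lemma 3.** *Fix a rule on $E=\mathbb R^2\oplus_2F$ and a relatively compact sequence $\{u_k\}\subset F$. Put*
$$n_k=Ju_{k+1}-Ju_k,\qquad g_k=\langle u_{k+1}-u_k,n_k\rangle,$$
$$s_0=3,\qquad s_{k+1}=s_k-2^{-k}-g_k,\qquad x_k=(1,s_k,u_k).$$
*Let $I_k$ be the set returned by the rule on the input $(x_i,x_i,x_{i+1})_{i\le k}$. Suppose that $\sum g_k\le1$, and that*
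$$\langle u-u_{k+1},n_k\rangle\ge-4^{-k-1}\tag{4.1}$$
*for $u=0$, and also for $u=u_{l+1}$ whenever $l>k$ and $k\in I_l$. Then $\{x_k\}$ is the run of the rule on an admissible problem with $C$ compact and $f$ bilinear and monotone.*

*Proof.* Put $h_k=2^{-k}+g_k\in[2^{-k},2]$. The numbers $s_k$ are positive and strictly decreasing, and $Jx_{k+1}-Jx_k=(0,-h_k,n_k)$.

If $y=0$, or $y=x_{l+1}$ with $l>k$, then the second coordinate contributes at least $h_kh_{k+1}\ge4^{-k-1}$ to $\langle y-x_{k+1},Jx_{k+1}-Jx_k\rangle$. Hence (4.1) gives
$$\langle y-x_{k+1},Jx_{k+1}-Jx_k\rangle\ge0\quad\text{for }y=0\text{, and for }y=x_{l+1}\text{ with }k\in I_l.\tag{4.2}$$

Let $C$ be the closed convex hull of $0$ and the $x_k$. It is compact. Since $\phi(x_{k+1},x_k)\le2(h_k^2+g_k)\to0$, we have $\|x_{k+1}-x_k\|\to0$. Each $x_k$ is isolated in the closure of the sequence, by its second coordinate. So the map which sends $x_k$ to $x_{k+1}$ and fixes the cluster points is continuous on this closure. By Dugundji's theorem [5], it extends to a continuous map $\Psi:C\to C$.

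Writing $x^{(1)},x^{(2)}$ for the first two coordinates, define
$$K(x)=\operatorname{conv}\{0,x,\Psi x\},\qquad f(x,y)=3\beta\,(x^{(1)}y^{(2)}-x^{(2)}y^{(1)}).$$
Conditions B1–B5 hold with $\theta=0$, and B8 holds with $x^*=0$. Conditions B6 and B7 hold because $x\in K(x)$, $\Psi$ is continuous, and weakly convergent sequences in $C$ converge in norm.

Suppose that the run has reached $x_k$. Then $y_k=x_k$. With $z_k=x_{k+1}$, the left side of (3.1) is affine in $y$. It vanishes at $x_{k+1}$, and it is nonnegative at $0$ by (4.2). At $x_k$ it equals
$$3\beta h_k-\lambda_k(h_k^2+g_k)\ge0.$$
Thus $z_k=x_{k+1}$ is the solution of (3.1). By (4.2), it lies in every stored cut, so the final projection does not move it. ∎

**Lemma 4.** *Let $F$ be smooth and uniformly convex, and let $\delta>0$. There is $R_0$ with the following property. For every $R\ge R_0$, every two-dimensional subspace $V$, and every $p_0\in V$ with $0<\|p_0\|\le1$, there are $p_1,\dots,p_R$ in the unit ball of $V$ such that, with $\ell_r=Jp_r-Jp_{r-1}$:*

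*i) $\langle p_r,\ell_r\rangle=0\le\langle p_l,\ell_r\rangle$ for $l\ge r\ge1$;*

*ii) $\|\ell_r|_V\|\le80/R$;*

*iii) $\sum_r\langle p_r-p_{r-1},\ell_r\rangle\le\delta$ and $\|p_R+p_0\|\le\delta$.*

*Proof.* Let $\nu_0=Jp_0|_V/\|p_0\|$, and let $\nu'\in V^*$ be a unit functional vanishing at $p_0$. The norm of $\nu_0\cos t+\nu'\sin t$ is at least $\max\{|\cos t|,|\sin t|-|\cos t|\}\ge1/3$. Hence its normalization $\nu(t)$ is $12$-Lipschitz.

Let $w(t)$ be the unit vector of $V$ with $Jw(t)|_V=\nu(t)$. It is continuous, $w(t+\pi)=-w(t)$, and $w(t)\ne\pm w(t')$ for $0<|t-t'|<\pi$.

Put $t_r=\pi r/R$, $\nu_r=\nu(t_r)$ and $w_r=w(t_r)$. Then $\|\nu_r-\nu_{r-1}\|\le40/R$, so $\|w_r+w_{r-1}\|\ge2-40/R$. By uniform convexity, $\omega=\max_r\|w_r-w_{r-1}\|$ tends to zero as $R\to\infty$, uniformly in $V$ and $p_0$. Take $R>40$ so large that $\omega\le\min\{1,\delta/160\}$.

The numbers $\kappa_r=\langle w_r,\nu_{r-1}\rangle$ satisfy
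$$0\le1-\kappa_r\le\langle w_r-w_{r-1},\nu_r-\nu_{r-1}\rangle\le40\omega/R.$$
Put $p_r=\|p_0\|\kappa_1\cdots\kappa_rw_r$. Then $\ell_r|_V=\|p_{r-1}\|(\kappa_r\nu_r-\nu_{r-1})$, which gives ii). Also $\|p_r-p_{r-1}\|\le2\omega$ and $\|p_R+p_0\|\le40\omega$, which give iii).

Finally, $\ell_r$ vanishes at $w_r$ and is positive at $-w_{r-1}=w(t_{r-1}+\pi)$. So $\langle w(t),\ell_r\rangle$ has no zero in $(t_r,t_r+\pi)$ and is positive there. This proves i). ∎

The following spaces provide the room in which the plane is tilted.

**Definition 2.** Fix $\{d_k\}$, positive integers $a,R_0$, and $0<\varepsilon<1$. An *$(a,\varepsilon,R_0)$-block* consists of a smooth, strictly convex, finite-dimensional space $Z$, an integer $b\ge a$, points $c_a,\dots,c_{b+1}\in Z$, and a set $M\subset[a,b]$ of size $R\ge R_0$. With $\sigma_k=Jc_{k+1}-Jc_k$, we require:

* **G1:** $\|c_k\|\le\varepsilon$ for all $k$, and $\sum_k\langle c_{k+1}-c_k,\sigma_k\rangle\le\varepsilon$.
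* **G2:** $\langle c-c_{k+1},\sigma_k\rangle\ge-4^{-k-1}$ for $c\in\{0,c_{k+1},\dots,c_{b+1}\}$.
* **G3:** Let $I\subset[a,b]$ satisfy $|I\cap[0,k]|\le k+1-d_k$ for all $k\in[a,b]$. Let $|\alpha_k|\le1/R$ on $M$ and $\alpha_k=0$ off $M$. Then some $w\in Z$ with $\|w\|\le\varepsilon$ satisfies $\langle w,\sigma_k\rangle=\alpha_k$ for all $k\in I$.

Suppose that blocks exist for all $a,\varepsilon,R_0$. We assemble a space as follows. Put $F_0=\mathbb R^2$, $a_1=1$ and $\delta_j=2^{-j-4}$. Given $F_{j-1}$ and $a_j$, use Proposition 1 to choose $0<\varepsilon_j\le\delta_j/1000$ such that, in $F_{j-1}$,
$$\|p\|\le1,\quad\phi(v,p)\le(161\varepsilon_j)^2\quad\Longrightarrow\quad\|v-p\|\le\delta_j/2.\tag{4.3}$$
Take $R_0$ from Lemma 4 for $F_{j-1}$ and $\delta_j$. Take an $(a_j,\varepsilon_j,R_0)$-block $(Z_j,b_j,\{c_k^j\},M_j)$, and put $F_j=F_{j-1}\oplus_2Z_j$ and $a_{j+1}=b_j+2$. Finally, put
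$$F=(F_0\oplus Z_1\oplus Z_2\oplus\cdots)_{\ell_2},\qquad E=\mathbb R^2\oplus_2F.\tag{4.4}$$
This space satisfies (J), and it does not depend on any rule.

**Proposition 4.** *If the space (4.4) is uniformly convex and uniformly smooth, then $\{d_k\}$ is unsafe for it. Every rule with this deletion rate has a run with two distinct norm cluster points, on an admissible problem with $C$ compact and $f$ bilinear and monotone.*

*Proof.* Fix such a rule and its index $k_0$. Choose $j_0$ with $a_{j_0}\ge k_0$, and put $o_j=\sum_{i>j}c^i_{a_i}$.

At the start of stage $j\ge j_0$ we will have a two-dimensional subspace $V_j\subset F_{j-1}$ and a point $p^j\in V_j$ with
$$0<\|p^j\|\le1,\qquad u_{a_j}=p^j+c^j_{a_j}+o_j.$$
Start with $V_{j_0}=F_0$ and $\|p^{j_0}\|=1/2$, and let $u_k$ be constant for $k\le a_{j_0}$. In describing stage $j$, we omit the index $j$ from the data of the block.

*The half-turn.* Apply Lemma 4 in $V_j$ with $p_0=p^j$ and $R=|M|$. For $a\le k\le b+1$, put
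$$u_k=p_{r(k)}+c_k+o_j,\qquad r(k)=|M\cap[a,k)|.$$
For $a\le k\le b$ we then have $n_k=\ell'_k+\sigma_k$, where $\ell'_k=\ell_{r(k)+1}$ on $M$ and $\ell'_k=0$ off $M$.

*The tilt.* The points constructed so far determine $I_b$, as in Lemma 3. The set $I=I_b\cap[a,b]$ satisfies the hypothesis of G3, because $I\cap[0,k]\subset I_k$ for $k\le b$.

Take an Auerbach basis $v_1,v_2$ of $V_j$, and apply G3 to $\alpha_k=-\langle v_i,\ell'_k\rangle/80$ for $i=1,2$. This gives a linear map $T:V_j\to Z_j$ with
$$\|T\|\le160\varepsilon_j,\qquad\langle v+Tv,n_k\rangle=0\quad(v\in V_j,\ k\in I).\tag{4.5}$$
Put
$$V_{j+1}=\{v+Tv:v\in V_j\},\qquad\bar u=p_R+c_{b+1},\qquad p^{j+1}=P_{V_{j+1}}\bar u,\qquad u_{b+2}=p^{j+1}+o_j.$$
By Proposition 1, $n_{b+1}=Jp^{j+1}-J\bar u$ also annihilates $V_{j+1}$.

*Estimates.* Write $p^{j+1}=v+Tv$. Since $\phi$ is additive over $\ell_2$-sums,
$$\phi(v,p_R)\le\phi(p^{j+1},\bar u)\le\phi(p_R+Tp_R,\bar u)=\phi(Tp_R,c_{b+1})\le(161\varepsilon_j)^2.$$
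By (4.3), $\|p^{j+1}-\bar u\|\le\delta_j/2+321\varepsilon_j\le\delta_j$. Consequently,
$$g_{b+1}\le4\delta_j,\qquad\|p^{j+1}+p^j\|\le3\delta_j.$$
Since $\sum\delta_j=1/16$, every $\|p^j\|$ lies in $[5/16,11/16]$, and the construction continues. Moreover, $(-1)^jp^j$ converges to some $p^*\ne0$. Thus $p^*$ and $-p^*$ are norm cluster points of $\{u_k\}$.

*The hypotheses of Lemma 3.* By Lemma 4 and G1, stage $j$ contributes at most $6\delta_j$ to $\sum g_k$. So this sum is less than $1$.

The $Z_j$-component of any $u_k$ is zero, or one of the points $c^j_i$, or the image of a vector of norm at most $1$ under the map $T$ of stage $j$. Its norm is therefore at most $160\varepsilon_j$. The $F_0$-components are bounded, so $\{u_k\}$ is relatively compact.

It remains to check (4.1), which is trivial for $k<a_{j_0}$. Let $k\in[a,b+1]$ belong to stage $j$.

* If $k\le b$, then Lemma 4 i) and G2 give (4.1) for $u=0$, and for $u=u_{l+1}$ with $k<l\le b$.
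* If $k=b+1$, then $\langle u_{k+1},n_k\rangle=0$, which gives (4.1) for $u=0$.
* If $l\ge b+1$ and $k\in I_l$, then $k\in I\cup\{b+1\}$. So $n_k$ annihilates $V_{j+1}\oplus Z_{j+1}\oplus Z_{j+2}\oplus\cdots$, which contains $u_{l+1}$. Hence (4.1) for $u=u_{l+1}$ reduces to the case $u=0$.

Lemma 3 now applies. Since $s_k$ converges, the run has two distinct norm cluster points. ∎

**Theorem 3.** *In an infinite-dimensional Hilbert space, $\{d_k\}$ is safe if and only if $\limsup d_k/k<1$.*

*Proof.* By Theorem 2, we need only treat the case $\limsup d_k/k\ge1$. Given $a,\varepsilon,R_0$, choose $b$ with $R=b-a+1\ge R_0$ and $b+1-d_b\le\varepsilon^4R$. Let $Z$ be Euclidean with orthonormal basis $e_a,\dots,e_b$, and put
$$M=[a,b],\qquad c_k=\varepsilon R^{-1/2}\sum_{i=k}^be_i.$$
Then $\sigma_k=-\varepsilon R^{-1/2}e_k$, so G1 and G2 hold. For G3, take $w=-\varepsilon^{-1}R^{1/2}\sum_{k\in I}\alpha_ke_k$. Its norm is at most $\varepsilon^{-1}(|I|/R)^{1/2}\le\varepsilon$.

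The space (4.4) is now $\ell_2$, and Proposition 4 applies. Adding an unused Hilbert summand to $F$ does not affect its proof, which covers the nonseparable case. ∎

Outside Hilbert space, $J$ can vary substantially while the point hardly moves. This lets us exploit far fewer deletions. We need a variant of the logarithmic Hilbert space factorization of the triangular matrix [9].

**Lemma 5.** *Let $B$ be a positive integer and let $L\ge1$. On the space of complex vectors $(x_0,\dots,x_B)$ with $x_B=0$, there is a Hilbertian norm $|x|\ge\max|x_i|$ with the following property. If $G\subset[1,B]$ and $|G|\ge e^{-L}B$, then the vector*
$$x_i^G=|G\cap(i,B]|/|G|$$
*satisfies $|x^G|=O(L)$, with an absolute constant.*

*Proof.* Let $\tilde x$ be the even, $2\pi$-periodic, piecewise linear function with nodes $\tilde x(\pi i/B)=x_i$. Let $\hat x(m)$, $m\in\mathbb Z$, be its Fourier coefficients. Put
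$$\omega_m=(1+|m|)(1+e^{-L}|m|),\qquad\Omega=\sum_m\omega_m^{-1}=O(L),\qquad|x|^2=\Omega\sum_m\omega_m|\hat x(m)|^2.$$
The Cauchy–Schwarz inequality gives $\max|x_i|\le|x|$.

For $x=x^G$, the function $\tilde x$ has values in $[0,1]$, variation $2$ over a period, and slopes of size at most $e^L$. Hence
$$|\hat x(m)|=O\big(1/(1+|m|)\big),\qquad\sum m^2|\hat x(m)|^2=O(e^L).$$
The frequencies $|m|\le e^L$ contribute $O(L)$ to $\sum\omega_m|\hat x(m)|^2$. For the others, $\omega_m\le4e^{-L}m^2$, so they contribute $O(1)$. ∎

**Theorem 4.** *Let $2\le q<\infty$ and $0<\gamma<\frac{q-1}{q+1}$. There is a space $E\in\mathcal E$, whose dual has an equivalent $q$-uniformly convex norm, for which*
$$d_k=k\exp(-(\log k)^\gamma)$$
*is unsafe. Every rule with this deletion rate fails on a monotone bilinear problem with $C$ compact. If $q=2$, the Banach–Mazur distance from $E$ to $\ell_2$ can be made arbitrarily close to $1$.*

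*Proof.* Choose $\mu$ with $\frac\gamma{1-\gamma}<\mu<\frac{q-1}2$, and put $t_n=\lceil\exp(n^{\mu+1})\rceil$. Since $(\mu+1)\gamma<\mu$,
$$d_{t_n}=t_ne^{-o(n^\mu)},\qquad t_{n-1}=t_ne^{-(\mu+1+o(1))n^\mu}.$$
Thus, for large $n$,
$$d_{t_n}-t_{n-1}-2\ge t_ne^{-n^\mu}.\tag{4.6}$$

Fix $a,\varepsilon,R_0$. To construct a block, take $R\ge R_0$ large, with $t_R\ge a$. Let $n$ range over $(R,2R]$, and put
$$b=t_{2R},\qquad m_n=t_{n-1}+1,\qquad M=\{m_n\},\qquad B_n=t_n-m_n,\qquad L=(2R)^\mu.$$

*An auxiliary space.* Take the direct sum of the $R$ spaces given by Lemma 5 for $B_n$ and $L$. Let $\|\cdot\|_0$ be the maximum modulus of the coordinates $x_{n,i}$, and let $\|\cdot\|_1$ be the $\ell_2$-sum of the Hilbertian norms. Give this sum the norm of Proposition 3, and regard it as a real space $X$.

Define functionals $\psi_a,\dots,\psi_{b+1}$ in the unit ball of $X^*$ by $\psi_k=0$ for $k\le t_R+1$, and
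$$\langle x,\psi_{m_n+i+1}\rangle=\operatorname{Re}x_{n,i}\qquad(0\le i\le B_n).$$
Note that $\psi_{m_n}=0$ for every $n$.

Let $I$ and $\{\alpha_k\}$ be as in G3, and put $G_n=\{i\in[1,B_n]:m_n+i\notin I\}$. At least $d_{t_n}$ indices of $[0,t_n]$ lie outside $I$. So (4.6) gives $|G_n|\ge e^{-L}B_n$.

Let $x\in X$ have components $\alpha_{m_n}x^{G_n}$. The vector $x^{G_n}$ starts at $1$ and changes only at indices of $G_n$. Therefore
$$\langle x,\psi_{k+1}-\psi_k\rangle=\alpha_k\qquad(k\in I).\tag{4.7}$$
Also $\|x\|_0\le1/R$ and $\|x\|_1=O(LR^{-1/2})$. By Proposition 3,
$$\|x\|=O\big(R^{(2\mu+1)/q-1}\big).$$
The exponent is negative. Fix $R$ so large that $\|x\|\le\varepsilon^3/4$ for all such $I$ and $\{\alpha_k\}$.

*The block.* For $r\ge2$, let $Z=\mathbb R\times X$ have the norm whose dual is
$$\|(\tau,\psi)\|=\Big((\tau^2+\|\psi\|^2)^{r/2}+(1+\varepsilon)^r|\tau|^r\Big)^{1/r}.\tag{4.8}$$
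Both norms are smooth and strictly convex. For large $r$,
$$\|z\|_Z\le\|z\|_{\mathbb R\oplus_2X}\le(1+2\varepsilon)\|z\|_Z.\tag{4.9}$$
Put $c_k=\frac\varepsilon4J^{-1}(1,\varepsilon\psi_k)$. Then $\|c_k\|\le\varepsilon$, and
$$\sigma_k=\big(0,\tfrac{\varepsilon^2}4(\psi_{k+1}-\psi_k)\big)$$
does not depend on $r$.

The map $J^{-1}$ is the gradient of half the square of (4.8). Differentiating shows that the $X$-component of $c_k$ has norm at most
$$\big(\sqrt{1+\varepsilon^2}/(1+\varepsilon)\big)^{r-2},$$
which tends to zero as $r\to\infty$. Hence each of the finitely many numbers $\langle c_l,\sigma_k\rangle$ tends to zero. So G1 and G2 hold for large $r$. By (4.7) and (4.9), G3 holds with $w=(0,4x/\varepsilon^2)$.

*The geometry of the sum.* Assemble these blocks into the space (4.4). The spaces $\mathbb R\oplus_2X_j$ and their duals satisfy (2.2), so they have a common modulus of convexity $\delta(\cdot)>0$. By (4.9), if $z,z'$ lie in the unit ball of $Z_j$ or of $Z_j^*$, and $\|z-z'\|\ge t>0$, then
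$$\|(z+z')/2\|\le(1+2\varepsilon_j)(1-\delta(t/2)).$$
For large $j$, this is at most $1-\delta(t/2)/2$. The finitely many remaining spaces are uniformly convex by compactness. Proposition 2 now shows that $E$ and $E^*$ are uniformly convex. Thus $E\in\mathcal E$, and Proposition 4 applies.

Finally, (4.9) shows that $E$ is $(1+2\sup_j\varepsilon_j)$-isomorphic to an $\ell_2$-sum satisfying (2.2). Hence $E^*$ has an equivalent $q$-uniformly convex norm. For $q=2$ this sum is $\ell_2$, and $\sup_j\varepsilon_j$ can be chosen as small as we please. ∎

**Corollary 1.** *For each $E\in\mathcal E$, the sequence $k\exp(-(\log k)^\gamma)$ is safe for some $\gamma\in(0,1)$, but no $\gamma\in(0,1)$ works for all $E\in\mathcal E$. There are spaces in $\mathcal E$ arbitrarily close to $\ell_2$ for which $\delta k$ is unsafe for every $\delta>0$.*

*Proof.* The first assertion follows from Proposition 2, Theorem 1, and Theorem 4 with $q$ large. For the second, take $q=2$ and $\gamma=1/4$ in Theorem 4. ∎

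**Remark 1.** For fixed $q$, the range $\frac{q-1}{q+1}\le\gamma\le\frac q{q+1}$ is not decided here. The lower bounds use a nonconstant mapping $K$. They hold whether or not the rule postpones cuts, but they do not cover randomized rules or rules that combine cuts into new half-spaces.
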